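# DIMENSION REDUCTION THROUGH SCRAMBLERS WITH FEW KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Permutation-based dimension reduction is analysed with a uniform permutation, whereas practical scramblers realize very few of the $N!$ possibilities. We ask which scramblers, followed by one fixed $M\times N$ matrix, keep each squared norm within a factor $1\pm\epsilon$ with probability $1-\delta$. For a uniform element of any finite orthogonal group, fixed $\epsilon\le 1/4$ and $\delta\le 1/8$, we determine the least $M$ up to powers of $\log N$. Every pairwise independent permutation, such as $t\mapsto at+b$ modulo a prime, allows $M=O(\epsilon^{-2}\log^3(1/\delta))$ when $2\log^6N/N\le\delta\le1/2$. On square frames, line shuffling and cut-and-rotate each need $\sqrt N$ rows, but together they need only $O(\epsilon^{-2}\log^4N)$ at $\delta=N^{-1/2}$. With a fixed interleaver, a fast transform and $O(\epsilon^{-2}\log^4N)$ randomly sampled outputs, a single cyclic shift gives $\delta=O(\log N/(\epsilon N))$. The fixed matrix and the interleaver are drawn at random once and are not explicit.

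*Index Terms*— Dimension reduction, Johnson–Lindenstrauss lemma, scrambling, pairwise independence, finite groups

## 1. INTRODUCTION

A random $M\times N$ matrix $\Phi$ is a Johnson–Lindenstrauss (JL) transform [1] if

$$\mathbb P\{|\,\|\Phi x\|^2-1|>\epsilon\}\le\delta\quad\text{for every unit }x\in\mathbb R^N. \tag{1}$$

Taking $\delta=Q^{-3}$ preserves all distances among $Q$ points with probability at least $1-1/Q$. The optimal number of rows has order $\min\{N,\epsilon^{-2}\log(1/\delta)\}$ [2, 3].

Most structured constructions begin by randomizing the input. Ailon and Chazelle [4] used independent signs. Krahmer and Ward [5] showed that such signs can be followed by any fixed matrix with a suitable restricted isometry property. Gan, Do and Tran [6] used a uniform permutation, a fast transform and random sampling, and obtained $M=O(\epsilon^{-2}\log^3Q)$ for $Q\ge N$. Recently Chiclana [7] reached the optimal dimension, in a range of parameters, using uniform signed permutations. Constructions that save randomness, such as [3, 8], use independence of order at least $\log(1/\delta)$.

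One reason given in [6] for using permutations is that video scramblers already exist in hardware. Such devices, however, shuffle whole lines or rotate each line cyclically, and the analysis of a uniform permutation does not cover them. This leads to our question: *which scramblers are good enough?* We consider

$$\Phi=AP, \tag{2}$$

where

- $P$, the *scrambler*, is a random orthogonal matrix determined by a *key* with finitely many values. For a permutation $\pi$ we set $(Px)_j=x_{\pi(j)}$.
- $A$ is a fixed $M\times N$ matrix. It may depend on the law of $P$, and the input may be chosen with knowledge of $A$.

Let $M^*(\epsilon,\delta)$ be the least $M$ for which some $A$ gives (1).

We bound $M^*$ from above by the tails of the linear statistics $\langle Y,P\rangle$. For groups, the bound is tight up to logarithmic factors at fixed $\epsilon$. It follows that pairwise independence gives a polylogarithmic number of rows down to $\delta=1/N$, although it does not even determine the variance of $\|APx\|^2$. The same holds for every irreducible finite group. To our knowledge these statements are new.

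Short seeds can also be obtained by storing a long list of independent random matrices. Here only one matrix is stored, and the scrambler is prescribed. The closest work in technique is that of Krahmer, Mendelson and Rauhut [9], who treat time-frequency shifts of a random vector. Gilles and Führ [10] study other group orbits. Both concern restricted isometries on sparse vectors.

Section 2 proves a concentration inequality for general scramblers. Section 3 derives the bounds on $M^*$ and a fast version. Section 4 applies them to specific scramblers, and Section 5 concludes. Throughout, $N$ is large, $0<\epsilon,\delta\le1/2$, and $c,C$ are positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

## 2. A CONCENTRATION INEQUALITY FOR GENERAL SCRAMBLERS

Write $\mathbb E_{\rm k}$ for the average over the key. A *weight* is a function $w$ of the key with $0\le w\le1/\delta$ and $\mathbb E_{\rm k}w=1$. For a scalar or vector function $Z$ of the key, define the seminorms

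$$[Z]_\delta=\max_w\mathbb E_{\rm k}\,w|Z|,\qquad \|Z\|_\delta=\max_w(\mathbb E_{\rm k}\,w|Z|^2)^{1/2}.$$

They measure $Z$ on the worst $\delta$-fraction of keys. Testing with multiples of indicators gives

$$\mathbb P_{\rm k}\{|Z|>[Z]_\delta\}\le\delta,\qquad \mathbb E_{\rm k}|Z|^2\mathbf 1\{|Z|>\|Z\|_\delta\}\le\delta\|Z\|_\delta^2. \tag{3}$$

Jensen's inequality gives

$$[Z]_\delta\le\|Z\|_\delta\le(\delta^{-1}\mathbb E_{\rm k}|Z|^p)^{1/p}\qquad(p\ge2). \tag{4}$$

It also gives $\exp(\|Z\|_\delta^2/4)\le\delta^{-1}\mathbb E_{\rm k}e^{|Z|^2/4}$. Put $h=\log(e/\delta)$. If $Z$ depends on further randomness, it follows that

$$\mathbb Ee^{|Z|^2/4}\le2\ \text{ for each key}\quad\Longrightarrow\quad\mathbb E\|Z\|_\delta^2\le4h. \tag{5}$$

Let $W$ be a real matrix determined by the key, with at most $N$ rows and columns and $\|W\|\le1$. Our basic parameter is

$$\tau_W(\delta)=\sup_{\|Y\|_F\le1}\|\langle Y,W\rangle\|_\delta^2. \tag{6}$$

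For a permutation, $\langle Y,W\rangle$ is the combinatorial sum $\sum_jY_{j,\pi(j)}$. Fix any positive $\tau\ge\tau_W(\delta)$ and set

$$J=\log(e+N\min\{1,\tau\}),\qquad \Lambda=\begin{cases}1,&\tau\le\log^{-6}N,\\ \log N,&\text{otherwise.}\end{cases} \tag{7}$$

A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle a,\xi-\mathbb E\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

**Theorem 1.** *Define $\|a\|_W=\sup_{\|x\|\le1}\|\langle a,Wx\rangle\|_\delta$. If $\xi$ is centered, $1$-subgaussian and takes finitely many values, then*

$$\mathbb E\|\xi\|_W^2\le CJ(\tau+\Lambda h). \tag{8}$$

Theorem 1 of [6] concerns the same bilinear form, with both vectors fixed and all $N!$ keys available. In (8), one vector is drawn once and then serves for every choice of the other. Its coordinates need not be independent.

We need two lemmas and an elementary selection inequality. Suppose $\mathbb Ee^{Z_i}\le K$ for each $i$, and let $\iota$ be any random index, with law $(p_i)$ and entropy $H$. Then

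$$\mathbb EZ_\iota\le H+\log K, \tag{9}$$

because $\mathbb E(Z_\iota+\log p_\iota)\le\log\sum_ip_i\mathbb Ee^{Z_i}$.

For a partition $\mathcal P$, let $H(\mathcal P)$ be its entropy and let $z_{\mathcal P}=\mathbb E[z\mid\mathcal P]$. The first lemma is in the spirit of entropy-efficient decompositions of measures [11].

**Lemma 1.** *Let $z$ be a random vector on a finite probability space, and let $\sigma>0$. Every partition $\mathcal P$ has a refinement $\mathcal Q$ such that $z$ is $C\sigma$-subgaussian conditionally on each cell of $\mathcal Q$, and*

$$\sigma^2\big(H(\mathcal Q)-H(\mathcal P)\big)\le\mathbb E\|z_{\mathcal Q}-z_{\mathcal P}\|^2. \tag{10}$$

*Proof.* Choose a refinement maximizing $\mathbb E\|z_{\mathcal Q}\|^2-\sigma^2H(\mathcal Q)$. Comparison with $\mathcal P$ gives (10).

Now condition on a cell and center $z$ there. Splitting off a subset $B$ of conditional probability $p$ raises the first term by at least $p\|\mathbb E[z\mid B]\|^2$. It raises the entropy by at most $p\log(e/p)$. Maximality therefore gives $\|\mathbb E[z\mid B]\|^2\le\sigma^2\log(e/p)$. Taking $B=\{\langle a,z\rangle>t\}$, with $\|a\|=1$ and $t>0$, yields $p\le e^{1-t^2/\sigma^2}$. This is the required subgaussian bound. $\square$

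For $\xi$ as in Theorem 1, apply (9) to $\langle a_i,\xi\rangle-\|a_i\|^2/2$, where the $a_i$ are the cell means. This gives

$$\mathbb E\|\xi_{\mathcal Q}\|^2\le2H(\mathcal Q). \tag{11}$$

Hence Lemma 1 with $z=\xi$ and $\sigma=2$ produces $H(\mathcal Q)\le2H(\mathcal P)$.

Next define

$$\mathcal T_\delta=\{\mathbb E_{\rm k}[wvW]:\ w\text{ a weight},\ \mathbb E_{\rm k}wv^2\le1\}.$$

By duality,

$$\|a\|_W=\max_{T\in\mathcal T_\delta}\|T^{\mathsf T}a\|,\qquad\tau_W(\delta)=\max_{T\in\mathcal T_\delta}\|T\|_F^2.$$

Every $T\in\mathcal T_\delta$ has $\|T\|\le\kappa:=\min\{1,\sqrt\tau\}$. Allowing $\mathbb E_{\rm k}w\le1$ does not change $\mathcal T_\delta$, since we can enlarge $w$ while keeping $wv$ fixed.

**Lemma 2.** *For every $\eta>0$, the set $\mathcal T_\delta$ contains an operator-norm $\eta$-net of size at most $\exp(C\Lambda h/\eta^2)$.*

*Proof.* For $\eta\ge\kappa$, use the net $\{0\}$. For $\eta<\kappa$, we use Maurey's sampling method together with Fano's inequality.

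Given $T=\mathbb E_{\rm k}[wvW]$, draw a key with density $w$. Round $v$ randomly and without bias to an adjacent integer $\gamma$. Then $\mathbb E\gamma W=T$, $\mathbb E|\gamma|\le1$ and $\mathbb E\gamma^2\le2$. As reference measure, take the original law of the key times the law $2^{-|i|}/3$ on the integers. The pair consisting of the key and $\gamma$ has relative entropy at most $\log(6/\delta)$ with respect to it.

Let $\widehat T$ be the average of $r$ independent copies of $\gamma W$. Suppose that $\mathbb E\|\widehat T-T\|\le\eta/8$ for each of $q$ matrices $T$ at mutual distances above $\eta$. Nearest-point decoding then identifies $T$ with probability at least $3/4$. Fano's inequality gives

$$\tfrac34\log q\le r\log(6/\delta)+\log2. \tag{12}$$

Symmetrization and the matrix Khintchine inequality [12, Thm. 4.1.1] give $\mathbb E\|\widehat T-T\|\le4\sqrt{\log(2N)/r}$. Thus $r=\lceil C\eta^{-2}\log N\rceil$ suffices. A maximal separated set is a net, so the lemma holds with $\Lambda=\log N$.

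Now assume $\tau\le\log^{-6}N$, and split $v$ at height $K=\log N$. The part with $|v|>K$ contributes an element of $K^{-1}\mathcal T_{\delta/K^2}$, as one sees by taking $w'=K^2w\mathbf 1\{|v|>K\}$ and $v'=v/K$. By the case already proved, this set has an $\eta$-net of logarithmic size at most

$$\frac{C\log(eK^2/\delta)\log N}{K^2\eta^2}\le\frac{Ch}{\eta^2}.$$

For the part with $|v|\le K$, we use an inequality of Brailovskaya and van Handel [13, §2.3.2]. Let $X$ be a sum of independent centered matrices, each of size at most $N\times N$ and norm at most $R$. After self-adjoint dilation and Young's inequality, their bound reads

$$\mathbb E\|X\|\le C\big(\sigma+\nu\log^{3/2}N+R\log^2N\big).$$

Here $\sigma^2=\max\{\|\mathbb EXX^{\mathsf T}\|,\|\mathbb EX^{\mathsf T}X\|\}$ and $\nu^2=\sup_{\|Y\|_F=1}\mathbb E\langle Y,X\rangle^2$.

For $X=\widehat T-T$ we have $|\gamma|\le2K$. Hence $\sigma^2\le2/r$, $\nu^2\le4K^2\tau/r$ and $R\le4K/r$. If $r\ge\eta^{-2}$, then $r\ge1/\tau\ge\log^6N$, so $\mathbb E\|X\|\le C/\sqrt r$. Thus (12) applies with $r=\lceil C\eta^{-2}\rceil$.

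Finally, add the two nets and move the centers into $\mathcal T_\delta$. This increases the radius by a constant factor only. $\square$

*Proof of Theorem 1.* Let $\ell^2=\mathbb E\|\xi\|_W^2>0$. By duality, choose $x$ and $T=\mathbb E_{\rm k}[wvW]\in\mathcal T_\delta$, both functions of $\xi$, such that

$$\mathbb E\|x\|^2=1,\qquad\mathbb E\langle\xi,Tx\rangle=\ell.$$

Put $\eta_j=2^{-j}\kappa$. Let $n\ge0$ be the least integer with $\eta_n\le N^{-1/2}$, so that $n+1\le CJ$. Let $T_j$ be a point nearest to $T$ in the $\eta_j$-net of Lemma 2, with $T_0=0$.

Start from the trivial partition $\mathcal P_0$ of the range of $\xi$. For $1\le j\le n$, refine $\mathcal P_{j-1}$ by the value of $T_j$, and then apply Lemma 1 with $z=\xi$ and $\sigma=2$. The resulting partition $\mathcal P_j$ satisfies

$$H(\mathcal P_j)\le2H(\mathcal P_{j-1})+C\Lambda h\,\eta_j^{-2}.$$

Since $\eta_j^{-2}$ grows by a factor of four at each step, $H(\mathcal P_j)\le C\Lambda h\,\eta_j^{-2}$.

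Let $\mathcal P_{n+1}$ be the partition into points. Write $\xi_j,x_j$ for the conditional means given $\mathcal P_j$, and $d_j=x_j-x_{j-1}$. By (11), and by $\mathbb E\|\xi\|^2\le N$ when $j=n+1$,

$$\eta_{j-1}^2\,\mathbb E\|\xi_j\|^2\le C\Lambda h\qquad(1\le j\le n+1). \tag{13}$$

Since $\xi_0=0$, telescoping gives

$$\ell=\sum_{j=1}^{n+1}\mathbb E\langle\xi_j,Td_j\rangle+\mathbb E\,\mathbb E_{\rm k}[wvZ],\qquad Z=\sum_{j=1}^{n+1}\langle\xi_j-\xi_{j-1},Wx_{j-1}\rangle. \tag{14}$$

Consider the first sum. The difference $d_j$ has mean zero given $\mathcal P_{j-1}$, so

$$\mathbb E\langle\xi_j,Td_j\rangle=\mathbb E\langle\xi_j,(T-T_{j-1})d_j\rangle+\mathbb E\langle\xi_j-\xi_{j-1},T_{j-1}d_j\rangle.$$

Given $\mathcal P_{j-1}$, the vector $\xi_j-\xi_{j-1}$ is centered and $C$-subgaussian. Hence $\mathbb E\|T_{j-1}^{\mathsf T}(\xi_j-\xi_{j-1})\|^2\le C\tau$. Together with (13) and Cauchy–Schwarz, this bounds the last display by $C\sqrt{\tau+\Lambda h}\,(\mathbb E\|d_j\|^2)^{1/2}$. As $\sum_j\mathbb E\|d_j\|^2\le1$, the first sum in (14) is at most $C\sqrt{J(\tau+\Lambda h)}$.

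For each fixed key, $Z$ is a martingale sum with conditionally subgaussian increments. Therefore $\mathbb Ee^{\lambda Z-\lambda^2V/2}\le1$ for all real $\lambda$, where $V=C\sum_j\|x_{j-1}\|^2$. The variable $V$ does not depend on the key, and $\mathbb EV\le b:=C(n+1)$. Averaging over $\lambda\sim\mathcal N(0,1/b)$, as in [14], gives

$$\mathbb E\sqrt{\frac b{b+V}}\exp\frac{Z^2}{2(b+V)}\le1.$$

By Cauchy–Schwarz, $\mathbb E\exp\big(Z^2/(4(b+V))\big)\le2$. Applying (5) to $Z/\sqrt{b+V}$, we obtain

$$\mathbb E\,\mathbb E_{\rm k}[wvZ]\le\mathbb E\|Z\|_\delta\le\sqrt{4h\,\mathbb E(b+V)}\le C\sqrt{Jh}.$$

Substitution in (14) proves (8). $\square$

## 3. PERFORMANCE ANALYSIS

We now show that the parameter (6) governs the number of rows.

**Theorem 2.** *Let $P$ be a scrambler on $\mathbb R^N$.*

*(i) Let $\tau\ge\tau_P(\delta)$, and take $J,\Lambda$ from (7). Let $A$ have independent $\mathcal N(0,1/M)$ entries, where*

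$$M\ge C\epsilon^{-2}J^2(\tau+\Lambda h). \tag{15}$$

*With probability at least $0.99$, the matrix $A$ is such that $AP$ satisfies (1), the key being the only remaining randomness.*

*(ii) If $P$ is uniform on a finite group of orthogonal matrices and $\delta\le1/8$, then*

$$M^*(\epsilon,\delta)\ge c\,\tau_P(\delta)/\log N. \tag{16}$$

*Proof of (i).* We start with decoupling, as in [9]. Let $A'$ be an independent copy of $A$. With all suprema taken over the unit ball, set

$$\Delta=\sup_x\big[\|APx\|^2-\|x\|^2\big]_\delta,\quad\Delta'=\sup_x\big[\langle APx,A'Px\rangle\big]_\delta,\quad R=\sup_x\|APx\|_\delta.$$

Define $R'$ from $A'$ in the same way. Jensen's inequality lets us replace $\|x\|^2$ by $\|A'Px\|^2$ in an upper bound for $\mathbb E\Delta$. Since $(A\pm A')/\sqrt2$ are independent copies of $A$,

$$\mathbb E\Delta\le2\,\mathbb E\Delta',\qquad\text{and also}\qquad R^2\le1+\Delta. \tag{17}$$

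We will use Theorem 1 with $W=P^{\mathsf T}$, which has the same parameter (6) as $P$. Put $\ell=\sqrt{J(\tau+\Lambda h)}$.

*A fixed pair.* Fix $d$ and $y$ with $\|y\|\le1$, and condition on $A'$. For each key, $\langle APd,A'Py\rangle$ is a standard normal variable times $\|d\|\,\|A'Py\|/\sqrt M$. By Cauchy–Schwarz and (5), the mean of $[\langle APd,A'Py\rangle]_\delta$ is at most $2R'\|d\|\sqrt{h/M}$.

Summing over rows shows that $\|BPd\|_\delta\le\|B\|_F\|d\|_W$ for every matrix $B$. So $[\langle APd,A'Py\rangle]_\delta$ is a Lipschitz function of $\sqrt M A$, with constant $R'\|d\|_W/\sqrt M$. Gaussian concentration gives

$$[\langle APd,A'Py\rangle]_\delta\le\frac{R'}{\sqrt M}\Big(2\sqrt h\,\|d\|+\|d\|_W\,\zeta_{d,y}\Big), \tag{18}$$

where $\zeta_{d,y}\ge0$ and $\mathbb P\{\zeta_{d,y}>t\}\le e^{-t^2/2}$. In particular, $\mathbb Ee^{\zeta_{d,y}^2/4}\le2$.

*The worst input.* Restrict the supremum in $\Delta'$ to a finite set, and let $x=x(A,A')$ attain it. Starting from the trivial partition of the range of $x$, apply Lemma 1 successively with $z=x$ and $\sigma=\eta_j=2^{-j}\kappa$, for $j=0,1,\dots$. This gives nested partitions $\mathcal P_j$, with entropies $H_j$ and conditional means $x_j$.

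Put $x_{-1}=0$, $d_j=x_j-x_{j-1}$ and $a_j^2=\mathbb E\|d_j\|^2$. For $j\ge1$, the vector $d_j$ is centered and $C\eta_j$-subgaussian given $\mathcal P_{j-1}$. Thus, for all $j\ge0$,

$$\sum_ia_i^2\le1,\qquad H_j\le\sum_{i\le j}\eta_i^{-2}a_i^2,\qquad\mathbb E\|d_j\|_W^2\le C\ell^2\eta_j^2. \tag{19}$$

The second bound follows from (10). The third is Theorem 1 applied in each cell when $j\ge1$. When $j=0$, it follows from $\|d_0\|_W\le\kappa$.

Subgaussianity also gives $a_j^2\le CN\eta_j^2$ for $j\ge1$, and $\mathbb E\|x-x_j\|^2\to0$. Since there are finitely many partitions, eventually $x_j=x$. Bound the first $O(J)$ terms of $\sum a_j$ by Cauchy–Schwarz and the others by a geometric series. This yields

$$\sum_ja_j\le C\sqrt J,\qquad\sum_j\eta_j\sqrt{H_j+1}\le2+2\sum_ja_j\le C\sqrt J. \tag{20}$$

Now telescope:

$$\langle APx,A'Px\rangle=\sum_j\langle APd_j,A'Px_j\rangle+\sum_j\langle A'Pd_j,APx_{j-1}\rangle.$$

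Apply (18) to every term, exchanging $A$ and $A'$ in the second sum. The pair of vectors in each $j$-th term is determined by a cell of $\mathcal P_j$. By (9), the corresponding $\zeta$ has $\mathbb E\zeta^2\le4(H_j+\log2)$. Cauchy–Schwarz, (19) and (20) now give $\Delta'\le(R+R')U$, where $U\ge0$ and

$$\mathbb EU\le\frac C{\sqrt M}\sum_j\Big(\sqrt h\,a_j+\ell\eta_j\sqrt{H_j+1}\Big)\le C\theta,\qquad\theta:=\ell\sqrt{J/M}.$$

Consequently $(\mathbb E\sqrt{\Delta'})^2\le C\theta\,\mathbb ER$. By monotone convergence, this holds for the unrestricted supremum too.

*Conclusion.* The variable $\Delta'$ is a seminorm of the Gaussian chaos $A^{\mathsf T}A'$, so its moments are equivalent [15, §3.2]. Using (17),

$$\mathbb E\Delta'\le C(\mathbb E\sqrt{\Delta'})^2\le C\theta\sqrt{1+2\,\mathbb E\Delta'}.$$

Hence $\mathbb E\Delta\le C(\theta+\theta^2)$, which is at most $\epsilon/100$ under (15). By Markov's inequality, $\Delta\le\epsilon$ with probability at least $0.99$. On that event, (3) gives (1). $\square$

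*Proof of (ii).* Suppose $AP$ satisfies (1). We first show that, for every unit $x$,

$$p:=\mathbb P\{\|APx\|^2>s\}\le96\delta/s\qquad(s\ge6). \tag{21}$$

The argument follows Stein's maximal principle [16]. Let $m=\lfloor s/6\rfloor$ and $y=\sum_{i\le m}\pm g_ix$. The signs and the group elements $g_i$ are uniform, and are independent of each other and of $P$.

The products $Pg_i$ are independent and uniform. So with probability $1-(1-p)^m$, some $\|APg_ix\|^2$ exceeds $s$. Condition on $P$ and the $g_i$ in this event. Flipping that term's sign shows that $\|APy\|^2>s$ with probability at least $1/2$. By Markov's inequality, $\|y\|^2>4m$ with probability at most $1/4$.

Thus $\|APy\|^2>\frac32\|y\|^2$ with conditional probability at least $1/4$. Since $y$ is independent of $P$, (1) gives $1-e^{-pm}\le4\delta\le1/2$. Hence $pm\le8\delta$, which proves (21).

Next, $\|A\|^2\le CN$. Indeed, a uniform unit vector $x$ satisfies $\|APx\|\ge c\|A\|/\sqrt N$ with probability at least $1/2$, which would otherwise contradict (1). Integrating (21) now gives, for every unit $x$,

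$$\|APx\|_\delta^2\le6+\int_6^{CN}\frac{96}s\,ds\le C\log N.$$

Take $T\in\mathcal T_\delta$, formed with $W=P$, such that $\|T\|_F^2=\tau_P(\delta)$. For each group element $g$, we also have $gT\in\mathcal T_\delta$. The last display therefore gives $\|AgT\|^2\le C\log N$. The rank of $AgT$ is at most $M$, so $\|AgT\|_F^2\le CM\log N$. On the other hand, applying (1) to each column of $T$ gives $\mathbb E_g\|AgT\|_F^2\ge\|T\|_F^2/4$. This proves (16). $\square$

Combine Theorem 2 with $M^*\le N$ and the lower bound of [2, 3]. For every finite orthogonal group, $\epsilon\le1/4$ and $\delta\le1/8$, we obtain

$$\frac c{\log N}\le\frac{M^*(\epsilon,\delta)}{\min\{N,\ \tau_P(\delta)+\log(1/\delta)\}}\le C\epsilon^{-2}\log^3N. \tag{22}$$

Multiplication by $A$ costs $O(MN)$ operations. For a faster map, we insert a fixed permutation $P_0$, the *interleaver*, into the operator of [6]:

$$\Phi=\begin{bmatrix}1&0\\0&\alpha S\end{bmatrix}FP_0P,\qquad\alpha=\sqrt{\frac{N-1}{M-1}}. \tag{23}$$

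Here $F$ is unitary with constant first row and $|F_{ij}|^2\le c_0/N$. The sampler $S$ selects $M-1$ of the other $N-1$ outputs uniformly, independently of $P$. For the FFT, the type-II DCT and the Walsh–Hadamard transform, (23) costs $O(N\log N)$. Because $S$ is random, less is required of the scrambler.

**Theorem 3.** *Let $P$ be a random permutation with $\mathbb P\{\pi(j)=i\}\le1/L$ for all $i,j$, where $L\ge1$. For at least $99\%$ of the interleavers $P_0$, the following holds for all $2\le M\le N$ and all unit $x\in\mathbb R^N$:*

$$\mathbb P_{P,S}\{|\,\|\Phi x\|^2-1|>\epsilon\}\le\frac{Cc_0\log N}{\epsilon L}+2\exp\Big(-\frac{\epsilon^2M}{Cc_0\log^3N}\Big). \tag{24}$$

*Proof.* Let $\phi_s$ be row $s$ of $\sqrt{N-1}\,F$. Regard $(s,P)$ as the key, with $s$ uniform on $\{2,\dots,N\}$. Set $\delta=1/(L\log^2N)$, and define a seminorm on matrices by

$$\rho(B)=\sup_{\|x\|\le1}\|\langle\phi_s,BPx\rangle\|_\delta.$$

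We bound $\mathbb E\rho(P_0)$ for uniform $P_0$. Treating real and imaginary parts separately, we may take $\phi_s$ real. The properties we use are $\phi_s\perp\mathbf 1$, $\|\phi_s\|_\infty^2\le c_0$ and $\mathbb E_s\langle\phi_s,y\rangle^2\le\|y\|^2$.

Choose $m=\lfloor N/2\rfloor$ disjoint pairs $(i_l,i_l')$ uniformly. Put $u_l=(e_{i_l}-e_{i_l'})/\sqrt2$ and $\Pi=\sum_lu_lu_l^{\mathsf T}$. On $\mathbf 1^\perp$, the mean of $\Pi$ is $m/(N-1)\ge1/2$ times the identity. Therefore $\rho(P_0)\le2\,\mathbb E_\Pi\rho(\Pi P_0)$.

Swapping each pair independently with probability $1/2$ preserves the law of $P_0$. It turns $\Pi P_0$ into $\sum_l\xi_lu_lu_l^{\mathsf T}P_0$, with independent signs $\xi_l$. Hence

$$\mathbb E\rho(P_0)\le2\,\mathbb E\|\xi\|_W,\qquad\text{where row }l\text{ of }W\text{ is }\langle\phi_s,u_l\rangle\,u_l^{\mathsf T}P_0P.$$

Fix the pairs and $P_0$. Then $\|W\|^2\le2c_0$. Writing $P_0^{\mathsf T}u_l=(e_{j_l}-e_{j_l'})/\sqrt2$ and averaging first over $s$, we get

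$$\mathbb E_{\rm k}\langle Y,W\rangle^2\le\frac12\sum_l\mathbb E\big(Y_{l,\pi(j_l)}-Y_{l,\pi(j_l')}\big)^2\le\frac2L\|Y\|_F^2.$$

By (4), Theorem 1 applies to $W/\sqrt{2c_0}$ with $\tau=\log^2N$. Also $h\le C\log N$, because $L\le N$. Markov's inequality then shows that $99\%$ of the interleavers satisfy $\rho(P_0)^2\le K:=Cc_0\log^3N$.

Fix such a $P_0$ and a unit $x$, and put $z_s=|\langle\phi_s,P_0Px\rangle|^2$. The error $\|\Phi x\|^2-1$ is the sample mean of $z_s$ minus its mean over all $s\ge2$. We split $z_s$ at height $K$.

By (3), the part above $K$ contributes an error of expected magnitude at most $2\delta K$. This error exceeds $\epsilon/2$ with probability at most $4\delta K/\epsilon$. Given $P$, the remaining part lies in $[0,K]$ and has mean at most one. Bernstein's inequality, which is valid without replacement [17], gives the second term of (24). $\square$

One random cyclic shift has $L=N$. For bounded $c_0$, it therefore achieves failure probability $O(\log N/(\epsilon N))$ with $O(\epsilon^{-2}\log^4N)$ rows. The interleaver cannot simply be omitted. A shifted sinusoid still occupies only two Fourier coefficients, and the sampler usually misses both when $M\ll N$.

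## 4. RESULTS FOR SPECIFIC SCRAMBLERS

For permutations, we may keep the DC (mean) component in one separate row, as in [6], and apply Theorem 2(i) on $\mathbf 1^\perp$. Two further observations simplify the calculations.

First, suppose the complexified representation of a group has irreducible components of dimensions $d_i$ and multiplicities $m_i$. Schur orthogonality gives $\mathbb E\langle Y,P\rangle^2\le\max_i(m_i/d_i)\|Y\|_F^2$. By (4),

$$\tau_P(\delta)\le\delta^{-1}\max_i(m_i/d_i). \tag{25}$$

Second, if the keys act on some $d$-dimensional subspace in $q$ equally likely ways, then

$$M^*(\epsilon,\delta)\ge\min\{d,\ d/(2\delta q)\}. \tag{26}$$

Indeed, if $M<d$, any $\lceil d/M\rceil-1$ of the restricted maps $AP$ have a common nonzero kernel vector. This number is at least $d/(2M)$, and (1) forces it to be at most $\delta q$.

*Example 1: Pairwise independence and irreducible groups.* Suppose $(\pi(j),\pi(j'))$ is uniform on distinct pairs whenever $j\ne j'$. Second moments of $\langle Y,P\rangle$ then agree with those for the full symmetric group. On $\mathbf 1^\perp$, (25) lets us take $\tau=1/(\delta(N-1))$, so $J\le Ch$. Theorem 2 gives

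$$M^*=O(\epsilon^{-2}\log^3(1/\delta))\qquad\text{for }\delta\ge2\log^6N/N. \tag{27}$$

For the remaining $\delta\ge1/N$ we have $\Lambda\le Ch$, so the bound holds with exponent four.

For prime $N$, this covers $t\mapsto at+b$ with $a\ne0$, whose key has about $2\log_2N$ bits. For that family, (26) gives $M^*\ge\min\{N,1/(2\delta N)\}$. The range of $\delta$ is therefore optimal up to logarithmic factors.

Any finite group acting irreducibly on $\mathbb R^N$ has $\max m_i/d_i\le4/N$. It obeys the bound in (27) for $\delta\ge4\log^6N/N$.

By contrast, a single cyclic shift has $M^*\ge\min\{N,1/(2\delta)\}$. Random sampling is thus essential in Theorem 3.

*Example 2: Video scramblers.* Consider $n\times n$ frames, so that $N=n^2$. Line shuffling permutes the lines uniformly. Cut-and-rotate shifts each line cyclically by an independent uniform amount.

The first operation fixes every frame whose lines are identical. The second fixes every frame whose lines are constant. Either one alone therefore needs $M^*\ge\sqrt N$, by (26).

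Now use both. Each nonzero horizontal frequency spans an irreducible component of dimension $n$. This is because rotations act on its $n$ lines by distinct characters, which the shuffles permute transitively. Different frequencies give inequivalent components. Frequency zero gives the DC component and one irreducible component of dimension $n-1$. Thus (25) holds on $\mathbf 1^\perp$ with $\max m_i/d_i=1/(n-1)$.

For a lower bound, note that frames supported on the first line form an $n$-dimensional space, which is moved in $n^2$ ways. Altogether,

$$\min\Big\{n,\frac1{2\delta n}\Big\}\le M^*\le C\epsilon^{-2}\log^2N\Big(\frac1{\delta n}+\log N\log\frac1\delta\Big). \tag{28}$$

In particular, $O(\epsilon^{-2}\log^4N)$ rows suffice at $\delta=N^{-1/2}$.

*Example 3: Large point sets.* To treat $Q\ge N$ points, as in [6], we need a smaller $\delta$. Let $2\le k\le N/2$ be even. Suppose the values of $\pi$ at any $k$ positions are within total variation distance $N^{-3k}$ of those of a uniform permutation. We claim that

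$$\tau_P(N^{-k/4})\le Ck. \tag{29}$$

Set $\delta=N^{-k/4}$. Fix $Y$ with $\|Y\|_F\le1$, and split its entries at magnitude $b=N^{-1/4}k^{-1/2}$. There are at most $k\sqrt N$ large entries. If $\pi$ meets $Z$ of them, they contribute at most $\sqrt Z$ in magnitude to $\langle Y,P\rangle$. For a uniform permutation,

$$\mathbb E\binom Zk\le(e\sqrt N)^k(2/N)^k=(2e/\sqrt N)^k.$$

Let $X$ be the contribution of the small entries, and let $\mu$ be its mean under a uniform permutation. Then $|\mu|\le1$. Bernstein's inequality for permutation sums [18, Ch. 4] states that

$$\mathbb P\{|X-\mu|\ge t\}\le4\exp\big(-ct^2/(N^{-1}+bt)\big).$$

Hence $\mathbb E(X-\mu)^k\le(C\sqrt k\,N^{-1/4})^k$.

Both $\binom Zk$ and $(X-\mu)^k$ expand into at most $N^k$ terms, each bounded by $2^k$ and depending on at most $k$ positions. So both moment bounds hold for our $\pi$, with larger constants. Since $Z^k\mathbf 1\{Z\ge k\}\le k^k\binom Zk$, (4) with $p=k$ gives $\|\sqrt Z\|_\delta^2=[Z]_\delta\le Ck$ and $\|X\|_\delta\le C\sqrt k$. This proves (29).

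For $N$ a power of two, explicit families with this property use $O(k\log N)$ key bits [19]. Let $k$ be the least even integer with $k\ge12\log Q/\log N$. Theorem 2 then provides one fixed matrix with

$$M=O(\epsilon^{-2}\log Q\log^3N)$$

rows such that any given set of $Q\ge N$ points is embedded with probability at least $1-1/Q$. If $k>N/2$, the identity matrix already meets this bound.

The key has $O(\log Q)$ bits, compared with order $N\log N$ for a uniform permutation. This length is optimal up to a constant whenever $M<N$, since each key annihilates some nonzero vector.

## 5. CONCLUSIONS

For group scramblers at fixed distortion, the tails of linear statistics determine the number of rows up to powers of $\log N$. Pairwise independent permutations, irreducible groups and the combination of two video scramblers all allow polylogarithmic dimension, in the ranges of $\delta$ stated above. With a fixed interleaver and random sampling, one cyclic shift suffices for the standard fast transforms.

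Two questions remain open. We do not know whether the exponent three in (27) can be lowered to the optimal value one. We also have no explicit construction of the fixed matrix or the interleaver.
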